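# Exact Worst-Case Complexity of the Newton-Type Proximal Gradient Method for Multi-objective Problems with a Strongly Convex Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, Ansary's Newton-type proximal gradient method with Armijo backtracking is studied for convex composite multi-objective problems in which only the sum of the smooth parts is strongly convex. The smooth parts are assumed to be twice continuously differentiable and Hölder smooth of order $q\ge2$, and also of order $4$ if $q>4$. It is shown that the method brings the standard merit function below $\epsilon$ in $O(\epsilon^{-\gamma(q)})$ iterations, where
$$\gamma(q)=\frac{3q-2}{2(q-1)^2}\quad(2\le q\le4),\qquad \gamma(q)=\frac{q+1}{3(q-1)}\quad(q\ge4).$$
The main result is a matching lower bound for every $q$ and every choice of the line search parameters. The examples depend on $\epsilon$, have ten variables and contain no nonsmooth terms. They use two objectives if $q\le4$ and four if $q>4$. Thus the exact exponent is $2$ for Lipschitz gradients and $7/8$ for Lipschitz Hessians. With four objectives it exceeds $1/3$ at every order of smoothness.

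**AMS classification:** 90C29; 90C25; 90C60; 49M15

## 1. Introduction

A multi-objective optimization problem asks for points at which several functions cannot all be decreased together. Descent methods look for such points without fixing weights in advance. They solve a subproblem to get a direction that decreases every objective, and then choose a step length. Steepest descent [7], Newton [6] and proximal gradient [16] methods have this form.

Ansary [1] extended the method of [6] and the proximal Newton method of [11] to objectives $F_j=f_j+g_j$, with $f_j$ smooth and $g_j$ convex. It is proved there that accumulation points are critical when every $f_j$ is strongly convex and has a Lipschitz gradient. Chen et al. [5] added convergence of the whole sequence and local superlinear and quadratic rates, again with every $f_j$ strongly convex. However, the worked example of [1] has
$$f_1(x)=x_1^4+x_2^4,\qquad f_2(x)=(x_1-5)^4+(x_2-5)^4 .$$
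Neither function is strongly convex, although $\nabla^2f_1+\nabla^2f_2\succeq150I$. Strong convexity of the sum is enough to make the subproblem solvable. This raises two questions: does the method converge under this weaker assumption, and how fast?

The global results known to us for objectives that are not strongly convex concern other algorithms. The proximal gradient method brings the merit function below $\epsilon$ in $O(\epsilon^{-1})$ iterations [17]. The Newton-type methods of [8] safeguard the direction by modifying the Hessians. For smooth convex problems with Lipschitz Hessians and a compact level set, Wu, Wang and Hu [19] recently obtained the merit rate $o(k^{-2})$ for a regularized Newton method, and showed that its exponent is sharp. For a single objective, the unregularized method with Wolfe or exact line search can converge to a nonstationary point of a strictly convex function [10]; see also [12]. Global rates for it are given in [9] under smoothness conditions expressed in local Hessian norms.

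In this paper both questions are answered for the iteration of [1]. Strong convexity of the sum suffices for convergence. The worst-case number of iterations is of exact order $\epsilon^{-\gamma(q)}$, provided there are at least two objectives for $q\le4$ and at least four for $q>4$.

| Smoothness of the $f_j$ | $q$ | $\gamma(q)$ | Objectives in the example |
|---|---|---|---|
| Lipschitz gradient | $2$ | $2$ | $2$ |
| Lipschitz Hessian | $3$ | $7/8$ | $2$ |
| Lipschitz third derivative | $4$ | $5/9$ | $2$ |
| Orders $4$ and $q$ | $q\to\infty$ | decreases to $1/3$ | $4$ |

In particular, for $q<(7+\sqrt{17})/4\approx2.78$ the method can be polynomially slower than the proximal gradient method on the same problems. In the examples for $q>4$, the short steps are caused by two quartic objectives that are never active in the subproblem.

The examples draw on several earlier ideas. Prescribing the iterates and then interpolating is the approach of Cartis, Gould and Toint [4], and Newton directions are prescribed in [3, 10, 12]. Lemma 4 is a finite-scale relative of Whitney's function that is not constant on an arc of critical points [18]. The curve in its proof is of the type used by Assouad [2].

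Section 2 contains the assumptions and two quoted results. The subproblem is analysed in Section 3. The algorithm and the upper bound are given in Section 4, and the lower bound is proved in Section 5.

## 2. Preliminaries

Write $\Lambda_m=\{1,\dots,m\}$. The problem is
$$(MOP):\qquad\min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=f_j+g_j,$$
where $f_j,g_j:\mathbb R^n\to\mathbb R$ are convex and $f_j\in C^2$. A point $x$ is *weak efficient* if no $x'$ satisfies $F_j(x')<F_j(x)$ for all $j$. By convexity, these are exactly the critical points in the sense of [1]. Accuracy is measured by the merit function used in [17, 19],
$$u(x)=\sup_{x'\in\mathbb R^n}\ \min_{j\in\Lambda_m}\,\big(F_j(x)-F_j(x')\big).$$
It is nonnegative and lower semicontinuous, and it vanishes exactly at the weak efficient points.

**Definition 1.** For real $q\ge2$, $\nu=\lceil q\rceil-1$ and $f\in C^\nu$, put
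$$[f]_q=\sup_{x\ne x'}\frac{\|\nabla^\nu f(x)-\nabla^\nu f(x')\|}{\|x-x'\|^{q-\nu}} .$$

Thus $[f]_2$ and $[f]_3$ are the Lipschitz constants of the gradient and the Hessian. Treating $\|x-x'\|\le h$ and $\|x-x'\|>h$ separately gives, for any $h>0$,
$$\|\nabla^\nu f\|\le Ah^{-\nu}\ \text{ and }\ \|\nabla^{\nu+1}f\|\le Ah^{-\nu-1}\quad\Longrightarrow\quad[f]_q\le2Ah^{-q}.\tag{1}$$

Put $\bar q=\min\{q,4\}$ and $S=\sum_jF_j$, and let $x^0$ be the initial point. The following assumptions are used, with positive constants $\sigma,M,\Delta$.

- **(A1)** $\sum_j\nabla^2f_j(x)\succeq\sigma I$ for all $x$.
- **(A2)** $[f_j]_q\le M$ and $[f_j]_{\bar q}\le M$ for all $j$.
- **(A3)** $S(x^0)-\min S\le\Delta$.

Assumption (A1) holds, for instance, if one $f_j$ is $\sigma$-strongly convex. It makes $S$ strongly convex, so (A3) only names a constant. The level set $\mathcal L=\{x:S(x)\le S(x^0)\}$ has diameter at most $D=2\sqrt{2\Delta/\sigma}$. The exponent in the abstract can be written as
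$$\gamma(q)=\frac{2q+\bar q-2}{2(q-1)(\bar q-1)}>\frac1{q-1}.\tag{2}$$

The first quoted result is used only for comparison. The second is used in Lemma 4.

**Theorem 1** ([17, Theorem 5.2]). *Suppose every $\nabla f_j$ is $L$-Lipschitz and $\{x:F(x)\le F(x^0)\}$ has diameter at most $D$. Then the proximal gradient method with proximal parameter $L'>L$ satisfies $u(x^k)\le L'D^2/(2k)$.*

**Theorem 2** (Whitney's extension theorem, [15, Chapter VI]). *Let $P_0,\dots,P_I\in\mathbb R^n$, and let $A_0,\dots,A_I$ be affine functions such that, for all $i,j$,*
$$|A_i(P_i)|\le\omega,\qquad\|\nabla A_i\|\le\omega,$$
$$\|\nabla A_i-\nabla A_j\|\le\omega\|P_i-P_j\|,\qquad|A_i(P_j)-A_j(P_j)|\le\omega\|P_i-P_j\|^2 .$$
*Then there is $E_0\in C^1(\mathbb R^n)$ with the same value and gradient as $A_i$ at each $P_i$, such that $|E_0|$, $\|\nabla E_0\|$ and $[E_0]_2$ are at most $C\omega$. The constant $C$ depends only on $n$.*

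## 3. The Newton-type subproblem for the $(MOP)$

Assumptions (A1)–(A3) are in force in this section and the next. In these two sections, $c$ and $C$ denote positive constants that depend only on $m,q,\sigma,M,\Delta$ and the line search parameters.

We first compare a convex function with its quadratic model. The use of convexity to control the third derivative follows Nesterov [13].

**Lemma 1.** *Fix $x$ and $j$, and put $H_j(v)=v^T\nabla^2f_j(x)v$ and $B_j(v)=f_j(x+v)-f_j(x)-\nabla f_j(x)^Tv$. There is $C_q\ge2$, depending only on $q$, such that*
$$B_j(v)\le\tfrac23H_j(v)+M\|v\|^{\bar q},\tag{3}$$
$$H_j(v)\le C_q\big(B_j(v)+M\|v\|^q\big).\tag{4}$$

**Proof:** Let $\varphi(s)=v^T\nabla^2f_j(x+sv)v\ge0$. Then $H_j(v)=\varphi(0)$ and $B_j(v)=\int_0^1(1-s)\varphi(s)\,ds$. If $q=2$, then $\varphi\le M\|v\|^2$ and both claims follow. Assume $q>2$.

If $\bar q\le3$, then $\varphi\le\varphi(0)+M\|v\|^{\bar q}$ on $[0,1]$, which gives (3). If $\bar q>3$, then
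$$|\varphi(s)-\varphi(0)-s\varphi'(0)|\le M\|v\|^{\bar q}|s|\qquad(|s|\le1).$$
Since $\varphi(-1)\ge0$, we get $\varphi'(0)\le\varphi(0)+M\|v\|^{\bar q}$. Hence $\varphi(s)\le(1+s)\varphi(0)+2sM\|v\|^{\bar q}$ on $[0,1]$, and integration gives (3).

For (4), add $M\|v\|^q$ to the Taylor polynomial of $\varphi$ at $0$ of degree $\lceil q\rceil-3$. The resulting polynomial $T$ satisfies $0\le\varphi\le T\le\varphi+2M\|v\|^q$ on $[0,1]$. All norms on polynomials of this degree are equivalent, so
$$\varphi(0)\le T(0)\le C_q\int_0^1(1-s)|T(s)|\,ds\le C_q\big(B_j(v)+M\|v\|^q\big).\qquad\square$$

The subproblem of [1] is
$$P(x):\qquad\min_{d\in\mathbb R^n}\ \max_{j\in\Lambda_m}Q_j(x,d),$$
$$Q_j(x,d)=\nabla f_j(x)^Td+\tfrac12d^T\nabla^2f_j(x)d+g_j(x+d)-g_j(x).$$
The maximum is at least the average of the $Q_j$, which is strongly convex in $d$ by (A1). Hence $P(x)$ has a solution, though possibly more than one. Its optimal value is denoted by $t(x)$. Taking $d=0$ shows that $t(x)\le0$.

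**Lemma 2.** *Let $x\in\mathcal L$ and let $d$ solve $P(x)$. Then, for $0\le\alpha\le3/8$ and all $j$,*
$$F_j(x+\alpha d)-F_j(x)\le\alpha t(x)-\tfrac\alpha4H_j(d)+M\alpha^{\bar q}\|d\|^{\bar q}.\tag{5}$$
*Moreover, $\|d\|\le R:=\max\{8/3,\ 4(\Delta+mM)/\sigma\}$ and*
$$|t(x)|\ge c\,u(x)^{q/(q-1)}.\tag{6}$$

**Proof:** By (3) and the convexity of $g_j$, the left side of (5) is at most
$$\alpha Q_j(x,d)-\big(\tfrac\alpha2-\tfrac23\alpha^2\big)H_j(d)+M\alpha^{\bar q}\|d\|^{\bar q}.$$
This proves (5). If $\|d\|\ge8/3$, take $\alpha=1/\|d\|$ in (5) and sum over $j$. This gives $-\Delta\le-\sigma\|d\|/4+mM$, so $\|d\|\le R$.

For (6) we compare along a segment, as in [14]. Note that $u:=u(x)\le\Delta$, and assume $u>0$. Choose $v$ with $F_j(x+v)\le F_j(x)-u/2$ for all $j$. Then $x+v\in\mathcal L$, so $\|v\|\le D$. Put $\theta=2/C_q\le1$. For $\tau\in[0,1]$, convexity and (4) give
$$\begin{aligned}Q_j(x,\theta\tau v)&\le\theta\big(\tau\nabla f_j(x)^Tv+g_j(x+\tau v)-g_j(x)\big)+\theta\big(B_j(\tau v)+M\tau^qD^q\big)\\&=\theta\big(F_j(x+\tau v)-F_j(x)+M\tau^qD^q\big)\\&\le\theta\big(-\tau u/2+M\tau^qD^q\big).\end{aligned}$$
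With $\tau=\min\{1,(u/(4MD^q))^{1/(q-1)}\}$ we obtain $|t(x)|\ge\theta\tau u/4$. Since $u\le\Delta$, (6) follows. $\square$

## 4. Algorithm and complexity analysis

The algorithm below is that of [1], run until an exact solution is found. The stopping test of [1] is discussed in Note 3.

**Algorithm 1** (Newton-type proximal gradient method).

- *Step 1.* Take $x^0\in\mathbb R^n$ and $r,\beta\in(0,1)$. Put $k=0$.
- *Step 2.* Let $d^k$ be any solution of $P(x^k)$, and put $t^k=t(x^k)$.
- *Step 3.* Stop if $t^k=0$.
- *Step 4.* Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ such that
$$F_j(x^k+\alpha d^k)\le F_j(x^k)+\beta\alpha t^k\qquad\text{for all }j\in\Lambda_m.\tag{7}$$
- *Step 5.* Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and return to Step 2.

By (5), Step 4 is well defined, and the iterates stay in $\mathcal L$. By (6), the algorithm stops only at a weak efficient point.

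Fix a constant $\bar\alpha\in(0,3r/8]$ with $mM\bar\alpha^{\bar q-1}R^{\bar q-2}\le\sigma/8$. Call iteration $k$ *short* if $\alpha_k\le\bar\alpha$. The convergence proof in [1] rests on a uniform lower bound for $\alpha_k$, which is not available here. Instead, we show that a short iteration decreases $S$ by a multiple of $\alpha_k\|d^k\|^2$.

**Lemma 3.** *Every short iteration satisfies $\alpha_k^{\bar q-1}\|d^k\|^{\bar q}\ge c|t^k|$. Moreover,*
$$\sum_{k\ \mathrm{short}}\alpha_k\|d^k\|^2\le8\Delta/\sigma .$$

**Proof:** In a short iteration the trial step $\alpha_k/r\le3/8$ was rejected. By (5), this forces
$$M(\alpha_k/r)^{\bar q-1}\|d^k\|^{\bar q}>(1-\beta)|t^k|.$$
Next, sum (5) over $j$ with $\alpha=\alpha_k$. By (A1), the bound $\|d^k\|\le R$ and the choice of $\bar\alpha$,
$$S(x^{k+1})-S(x^k)\le-\tfrac\sigma8\alpha_k\|d^k\|^2 .$$
The other iterations do not increase $S$, so (A3) gives the second claim. $\square$

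Let $N(\epsilon)$ be the first index $k$ with $u(x^k)\le\epsilon$.

**Theorem 3.** *Under (A1)–(A3), Algorithm 1 satisfies*
$$N(\epsilon)\le C\epsilon^{-\gamma(q)}\qquad\text{for all }\epsilon>0,$$
*where $C$ depends only on $m,q,\sigma,M,\Delta,r,\beta$. Every accumulation point of $\{x^k\}$ is weak efficient.*

**Proof:** By (7),
$$u(x^{k+1})\le u(x^k)-\beta\alpha_k|t^k|.$$
For $0<\eta\le\Delta$ let $\mathcal K_\eta=\{k:\eta<u(x^k)\le2\eta\}$. Summing over $\mathcal K_\eta$ and using (6) gives
$$\sum_{k\in\mathcal K_\eta}\alpha_k\le C\eta^{-1/(q-1)}.\tag{8}$$
Hence at most $C\eta^{-1/(q-1)}$ iterations in $\mathcal K_\eta$ are not short.

Let $\mathcal S_\eta$ be the set of short iterations in $\mathcal K_\eta$, and put $\omega=\bar q/(2\bar q-2)\in[2/3,1]$. For $k\in\mathcal S_\eta$, Lemma 3 and (6) give
$$c\,\eta^{\frac q{(q-1)(\bar q-1)}}\le\alpha_k^{1-\omega}\big(\alpha_k\|d^k\|^2\big)^\omega .$$
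Sum this over $\mathcal S_\eta$ and apply Hölder's inequality and (8). Since
$$\frac q{(q-1)(\bar q-1)}+\frac{1-\omega}{q-1}=\gamma(q),$$
the result is
$$|\mathcal S_\eta|\le C\eta^{-\gamma(q)}\Big(\sum_{k\in\mathcal S_\eta}\alpha_k\|d^k\|^2\Big)^\omega.\tag{9}$$
By Lemma 3 and (2), $|\mathcal K_\eta|\le C\eta^{-\gamma(q)}$. Summing over $\eta=\epsilon,2\epsilon,4\epsilon,\dots$ proves the bound. Thus $u(x^k)\to0$ on an infinite run, and the last claim follows from the lower semicontinuity of $u$. $\square$

**Note 1.** Assumption (A2) was used only within distance $1$ of $\mathcal L$ to obtain $R$, and afterwards within distance $R$. On bounded sets it holds with $q=2$ for all $C^2$ functions. So (A1) alone implies that every accumulation point is weak efficient.

**Note 2.** On a fixed run, the sum in (9) tends to $0$ as $\eta\to0$. Together with the strict inequality in (2), this gives $N(\epsilon)=o(\epsilon^{-\gamma(q)})$ for each fixed problem. Examples that attain the bound of Theorem 3 up to a constant must therefore depend on $\epsilon$.

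## 5. Worst-case examples

The examples depend on a small parameter $\delta$ and use the variables $x=(p,w,y,z)\in\mathbb R^7\times\mathbb R^3$.

- The point $p$ follows a polygon with about $\delta^{-2}$ edges, each of length about $\delta$.
- The pair $(p,w)$ stays in a thin layer around a paraboloid. The curvature of the second objective in this layer hides a much better point from the quadratic model.
- The variable $y$ oscillates and forces many short steps on each edge. One full step per edge then returns $(p,w)$ to the middle of the layer.
- The variable $z$ decreases steadily. This keeps the strongly convex objective inactive.

In this section $c$ and $C$ denote positive constants independent of $\delta$. In Lemmas 4 and 5 they are absolute, and $C_\nu$ depends only on $\nu$.

**Lemma 4.** *There is an absolute constant $c_*>0$ with the following property. Let $\delta$ be sufficiently small, let $a,b\in[1,2]$, and let $I\le c_*\delta^{-2}$ be a positive integer. Then there are unit vectors $P_0,\dots,P_{I+1}$ and $e_0,\dots,e_I$ in $\mathbb R^7$ with $P_{i+1}=P_i+b\delta e_i$, and a function $E\in C^\infty(\mathbb R^7)$, such that:*

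*(i) for $0\le i\le I$ and $\|p-P_i\|\le\delta/4$,*
$$E(p)=A_i(p):=-iab\delta^2-a\delta\,e_i^T(p-P_i);$$

*(ii) $E(p)=0$ for $\|p\|\ge2$, and everywhere $|E|\le1/20$, $\|\nabla E\|\le1$, $\|\nabla^2E\|\le1/2$ and $\|\nabla^\nu E\|\le C_\nu\delta^{2-\nu}$ for $\nu\ge2$.*

**Proof:** *A curve.* For an integer $\bar h\ge0$, define $Z=(Z_0,Z_1,Z_2):\mathbb R\to\mathbb C^3=\mathbb R^6$ by
$$Z_l(\tau)=\sum_{0\le h\le\bar h,\ h\equiv l\ (\mathrm{mod}\ 3)}2^h\exp\big(\sqrt{-1}\,\tau/4^h\big).$$
Then $\|Z\|\le2^{\bar h+1}$ and $\|Z'\|,\|Z''\|\le2$. We claim that
$$\|Z(\tau+\theta)-Z(\tau)\|\ge c\min\{\theta,\sqrt\theta\}\qquad(0\le\theta\le4^{\bar h}).\tag{10}$$

If $\theta\le\pi$, the term $h=0$ changes by at least $2\theta/\pi$, while the other terms of $Z_0$ change by at most $\theta/7$ in total.

Otherwise $\pi4^{h-1}<\theta\le\pi4^h$ for some $1\le h\le\bar h$. The term with index $h$ then changes by at least $2^{h+1}\sin(\pi/8)>0.76\cdot2^h$. In the same component, the terms with smaller index change by at most $2\cdot2^h/7$ in total. Those with larger index change by at most $\theta2^{-h}/7\le\pi2^h/7$. Since $(2+\pi)/7<0.74$ and $2^h\ge\sqrt{\theta/\pi}$, (10) follows.

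*A polygon.* Let $\eta>0$ be a small absolute constant, to be fixed at the end. The constants $c,C$ in this proof do not depend on $\eta$. For $\delta\le\eta/4$, put $\lambda=\delta/\eta$ and choose $\bar h$ with $1/4<\lambda2^{\bar h+1}\le1/2$. The curve
$$X=\big(\lambda Z,\ \sqrt{1-\lambda^2\|Z\|^2}\,\big)$$
lies on the unit sphere of $\mathbb R^7$. It satisfies $c\lambda\le\|X'\|\le C\lambda$ and $\|X''\|\le C\lambda$, and it satisfies (10) with $c\lambda$ in place of $c$.

Let $\tau_0=0$, and let $\tau_{i+1}$ be the least $\tau>\tau_i$ with $\|X(\tau)-X(\tau_i)\|=b\delta$. For small $\eta$ this exists, and $c\eta\le\tau_{i+1}-\tau_i\le C\eta$. Put $P_i=X(\tau_i)$. Since $4^{\bar h}>\eta^2/(64\delta^2)$, we have $\tau_{I+1}\le4^{\bar h}$ if $c_*$ is a sufficiently small multiple of $\eta$.

The unit tangent of $X$ is $C$-Lipschitz in $\tau$, so $e_i$ is within $C\eta$ of the unit tangent at $\tau_i$. With $L=|i-j|$ we therefore have
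$$\|e_i-e_j\|\le C\min\{L\eta,1\},\qquad\|P_i-P_j\|\ge c\delta\min\{L,\sqrt{L/\eta}\}.\tag{11}$$

For small $\eta$, the points $P_i$ are at least $\delta$ apart. For $L=1$ this holds because $b\ge1$. For $L$ above an absolute constant it follows from the second bound in (11). For the remaining $L\ge2$, the first bound gives $e_i^Te_l\ge1/2$ on all edges between $P_i$ and $P_j$, so $\|P_i-P_j\|\ge Lb\delta/2\ge\delta$.

*Interpolation.* Apply (11), treating $L\le1/\eta$ and $L>1/\eta$ separately. This gives
$$\|\nabla A_i-\nabla A_j\|\le C\delta\min\{L\eta,1\}\le C\eta\|P_i-P_j\|,$$
$$|A_i(P_j)-A_j(P_j)|=ab\delta^2\sum_l(1-e_i^Te_l)\le C\delta^2L\min\{L\eta,1\}\le C\eta\|P_i-P_j\|^2 .$$
Here $l$ runs over the $L$ edges between $P_i$ and $P_j$. Also $|A_i(P_i)|\le4c_*\le C\eta$ and $\|\nabla A_i\|\le2\delta\le\eta$. So Theorem 2 applies with $\omega=C\eta$.

Multiply the resulting $E_0$ by a fixed smooth cutoff that equals $1$ for $\|p\|\le5/4$ and $0$ for $\|p\|\ge3/2$. Then convolve with a standard even mollifier of radius $\delta$. The result $E_1$ vanishes for $\|p\|\ge2$ and satisfies
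$$|E_1|,\ \|\nabla E_1\|\le C\eta,\qquad\|\nabla^\nu E_1\|\le C_\nu\eta\delta^{2-\nu}\quad(\nu\ge2).$$
The mollifier preserves affine functions. Hence, on $\|p-P_i\|\le\delta/2$, we have $|E_1-A_i|\le C\eta\delta^2$ and $\|\nabla(E_1-A_i)\|\le C\eta\delta$.

Let $\chi$ be a fixed smooth function that equals $1$ for $\|p\|\le1/4$ and is supported in $\|p\|<1/2$. Put
$$E(p)=E_1(p)+\sum_{i=0}^I\chi\Big(\frac{p-P_i}\delta\Big)\big(A_i(p)-E_1(p)\big).$$
The summands have disjoint supports. So (i) holds, and $E$ satisfies the bounds displayed for $E_1$ with larger constants. Fixing $\eta$ small enough gives (ii). $\square$

Next we turn $E$ into a convex function with a long damped Newton trajectory. The step lengths are prescribed for the moment.

**Lemma 5.** *Let $\delta$ and $I$ be as in Lemma 4, and let $0<\alpha\le1/100$. Put $J=\lfloor1/(10\alpha)\rfloor$ and $K=I(J+1)$. Put $\alpha_k=1$ if $k\equiv J\pmod{J+1}$, and $\alpha_k=\alpha$ otherwise. There is a convex $G\in C^\infty(\mathbb R^8)$ with*
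$$\|\nabla^\nu G\|\le C_\nu\delta^{2-2\nu}\qquad(\nu\ge1),\tag{12}$$
*and there are points $\hat x^0,\dots,\hat x^K$ with $\|\hat x^0\|=1$, such that for all $k<K$:*

*(a) $\nabla^2G(\hat x^k)\succ0$, and $\hat d^k=-\nabla^2G(\hat x^k)^{-1}\nabla G(\hat x^k)$ satisfies $\hat x^{k+1}=\hat x^k+\alpha_k\hat d^k$;*

*(b) $\nabla G(\hat x^k)^T\hat d^k=-2T_k\delta^2$ with $0.9\le T_k\le1.5$, and $G(\hat x^{k+1})-G(\hat x^k)\le-\alpha_kT_k\delta^2$;*

*(c) $\|\hat d^k\|\ge\delta$ and $(\hat x^k)^T\hat d^k+\frac12\|\hat d^k\|^2\le C_0\delta^2$, where $C_0$ is absolute;*

*(d) $G(\hat x^k)-G(0)\ge1/8$.*

**Proof:** For $a\in[1,2]$ define
$$\kappa_0=1,\qquad\kappa_{s+1}=(1-\alpha)\kappa_s+\frac{\alpha^2a^2}{2\kappa_s^2}\qquad(0\le s<J).$$
Then $\kappa_s\ge(1-\alpha)^s\ge0.9$. Since $\alpha\le1/100$, it follows that $\kappa_{s+1}\le(1-0.9\alpha)\kappa_s$. So $\kappa_J$ is a continuous function of $a$ with values in $[0.9,1]$. By the intermediate value theorem we can fix $a$ with $a=\sqrt2\,\kappa_J$. Then $1\le a/\kappa_s\le\sqrt2$ for all $s\le J$, and
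$$b:=\frac a{\kappa_J}+\alpha\sum_{s<J}\frac a{\kappa_s}\in[1,2].$$
Apply Lemma 4 with these $a$ and $b$.

Fix a smooth convex $U:\mathbb R\to\mathbb R$ such that $U(\tau)=(1+\tau)^2/2$ for $|\tau|\le1/4$, $U'\ge1/2$, and $U''$ has compact support. Fix a smooth convex $\rho:\mathbb R^7\to\mathbb R$ with bounded derivatives of every positive order, such that $\rho(p)=(\|p\|^2-1)/2$ for $\|p\|\le2$. Define
$$G(p,w)=\delta^2\,U\Big(\frac{w+\rho(p)}{\delta^2}\Big)+E(p).$$
The first term is convex. For $\|p\|\le2$, its second derivative in a direction $(d_p,d_w)$ is at least $\|d_p\|^2/2$. By Lemma 4(ii), $G$ is therefore convex. The chain rule gives (12).

For $k=i(J+1)+s\le K$ with $0\le s\le J$, define $\hat x^k=(p^k,w^k)$ by
$$p^k=P_i+\alpha\delta\Big(\sum_{s'<s}\frac a{\kappa_{s'}}\Big)e_i,\qquad w^k+\rho(p^k)=\delta^2(\kappa_s-1).$$
Then $\|p^k-P_i\|\le\sqrt2\,\delta/10<\delta/4$, so $E=A_i$ near $p^k$.

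*(a)* Write $\kappa=\kappa_s$ and $v=d_w+(p^k)^Td_p$. The quadratic model of the increment of $G$ at $\hat x^k$ is
$$\kappa v+\frac{v^2}{2\delta^2}+\frac\kappa2\|d_p\|^2-a\delta\,e_i^Td_p .$$
It is strictly convex. Its minimizer is given by
$$v=-\kappa\delta^2,\qquad d_p=\frac{a\delta}\kappa\,e_i .$$
A step of length $\alpha_k$ changes $w+\rho(p)$ by $\alpha_kv+\alpha_k^2\|d_p\|^2/2$. So it replaces $\kappa$ by
$$\kappa^+=(1-\alpha_k)\kappa+\frac{\alpha_k^2a^2}{2\kappa^2}.$$
For $s<J$ this is $\kappa_{s+1}$. For $s=J$ it is $1$, and $p$ moves to $P_i+b\delta e_i=P_{i+1}$. This proves (a).

*(b)* The directional derivative is $-2T_k\delta^2$, where $T_k=(\kappa^2+a^2/\kappa)/2\in[0.9,1.5]$. Since $A_i(P_{i+1})=A_{i+1}(P_{i+1})$, both kinds of step satisfy
$$\delta^{-2}\big(G(\hat x^{k+1})-G(\hat x^k)\big)=\tfrac12\big((\kappa^+)^2-\kappa^2\big)-\alpha_ka^2/\kappa .$$
For $s<J$ we have $(\kappa^+)^2\le(1-\alpha)\kappa^2$, so the right side is at most $-\alpha T_k$. For $s=J$ we have $a^2/\kappa=2\kappa$, and the right side equals $-T_k+\frac12-\kappa<-T_k$.

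*(c)* We have $\delta\le\|d_p\|\le\sqrt2\,\delta$. Since $P_i$ and $P_{i+1}$ are unit vectors, $P_i^Te_i=-b\delta/2$. Hence $(p^k)^Td_p$ and $\rho(p^k)$ are $O(\delta^2)$, and so are $w^k$ and $d_w$. This proves (c).

*(d)* The quantity $w+\rho(p)$ equals $-1/2$ at the origin and is at least $-\delta^2/10$ at $\hat x^k$. Since $U'\ge1/2$ and $|E|\le1/20$,
$$G(\hat x^k)-G(0)\ge\tfrac14-\tfrac{\delta^2}{20}-\tfrac1{10}\ge\tfrac18.\qquad\square$$

The next lemma prescribes the Newton direction in the two remaining variables. Its conclusion is unchanged when $\Theta$ is multiplied by a positive number, so $\Theta$ can be made as small as needed.

**Lemma 6.** *Let $\mu>0$. Let $(y^k,z^k)$ be finitely many points with $|y^k|<1$ and distinct $z^k\in[1,2]$, and let the numbers $d_y^k$ satisfy $|y^k+d_y^k|\le1$. There is a convex $\Theta\in C^\infty(\mathbb R^2)$, with bounded derivatives of each order at least two, such that at every $(y^k,z^k)$ its Hessian is positive definite and its Newton direction is $(d_y^k,-\mu)$.*

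**Proof:** Choose smooth functions of one variable as follows.

- $V$ is supported in $(0,3)$, satisfies $|V|\le1$, and equals $y^k+d_y^k$ near each $z^k$.
- $Y$ has compact support, satisfies $|Y''|\le1/2$, and $Y(y)=y$ for $|y|\le1$.
- $\phi$ is convex, $\phi''$ has compact support, and $\phi(z)=e^{z/\mu}$ on $[0,3]$.

For $\zeta>0$ put
$$\Theta(y,z)=\phi(z)+\zeta\big(y^2/2-V(z)Y(y)\big).$$
For $z\notin[0,3]$ the Hessian is diagonal and positive semidefinite. For $z\in[0,3]$ we have, uniformly,
$$\Theta_{yy}\ge\zeta/2,\qquad\Theta_{yz}=O(\zeta),\qquad\Theta_{zz}\ge\mu^{-2}-O(\zeta).$$
So the Hessian is positive definite there when $\zeta$ is small. Near $(y^k,z^k)$ we have $\Theta=e^{z/\mu}+\zeta(y^2/2-(y^k+d_y^k)y)$, which has the required Newton direction. $\square$

It remains to make the line search choose the prescribed step lengths.

**Theorem 4.** *Let $q\ge2$ and $r,\beta\in(0,1)$. Let $m\ge2$ if $q\le4$, and $m\ge4$ if $q>4$. There is $c>0$ such that, for every sufficiently small $\epsilon>0$, there are convex $f_1,\dots,f_m\in C^\infty(\mathbb R^{10})$ and a point $x^0$ with the following properties. With $g_j=0$, assumptions (A1)–(A3) hold for $\sigma=1$, $M=24$, $\Delta=3$, and every run of Algorithm 1 satisfies*
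$$N(\epsilon)\ge c\,\epsilon^{-\gamma(q)}.$$

**Proof:** *Parameters and trajectory.* Let $c_1\in(0,(1-r^3)/2]$ be a constant depending on $q$ and $r$, to be fixed below. Define $\delta$ and $\xi$ by
$$\xi=c_1\delta^{2q-2}=20\epsilon .$$
Let $\alpha$ be the power of $r$ in $(r\delta^\vartheta,\delta^\vartheta]$, where
$$\vartheta=\frac q{q-1}\quad(q\le4),\qquad\vartheta=\frac{2q-4}3\quad(q>4).$$
Put
$$\ell=\alpha\delta/2,\qquad\mu=(2C_0+5)\delta^2,\qquad I=\big\lfloor\min\{c_*\delta^{-2},1/(2\mu)\}\big\rfloor .$$
For small $\epsilon$, Lemma 5 provides $G$, $K$, $\alpha_k$, $\hat x^k$ and $\hat d^k$. In both cases $2+\vartheta=(2q-2)\gamma(q)$, so
$$K\ge c\,\delta^{-2}\alpha^{-1}\ge c\,\delta^{-2-\vartheta}\ge c'\epsilon^{-\gamma(q)}.\tag{13}$$

Start from $x^0=(\hat x^0,\ell,2)$. For $k<K$ define
$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^k=(\hat d^k,d_y^k,-\mu),\qquad d_y^k=\begin{cases}-\delta\operatorname{sign}y^k,&\alpha_k=\alpha,\\0,&\alpha_k=1.\end{cases}$$
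Then $y^k=\pm\ell$ for all $k$. Also $z^k\in[1,2]$, because $\sum_k\alpha_k\le1.1I$. We construct objectives for which Algorithm 1 produces exactly these points.

*The first two objectives.* Take $\Theta$ from Lemma 6. Scale it so that $[\Theta]_2,[\Theta]_{\bar q},[\Theta]_q\le1$ and
$$\|\nabla\Theta\|\le(1-\beta)\delta^2/10\qquad\text{for }y^2+z^2\le9.\tag{14}$$
Define
$$f_1(x)=\tfrac12\|x\|^2,\qquad f_2(x)=\xi\big(G(p,w)+\Theta(y,z)+W(y)\big).$$
Here $W$ is a smooth convex function that vanishes on $[-\ell,\ell]$, specified below. Thus $W$, $W'$ and $W''$ vanish at every $y^k$.

By Lemmas 5 and 6, $d^k$ is the unique minimizer of $Q_2(x^k,\cdot)$. The minimum value is $\tilde t^k=\frac12\nabla f_2(x^k)^Td^k$. Since $\|(d_y^k,-\mu)\|\le1$, Lemma 5(b) and (14) give
$$0<-\tilde t^k\le\xi\delta^2\Big(T_k+\frac{1-\beta}{20}\Big)<2\xi\delta^2,$$
$$f_2(x^{k+1})-f_2(x^k)\le-\alpha_k\xi\delta^2\Big(T_k-\frac{1-\beta}{10}\Big)\le\beta\alpha_k\tilde t^k .$$

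It is therefore enough to establish the following two facts for all $k<K$.

**(I)** Every objective $f_j$ other than $f_2$ satisfies
$$Q_j(x^k,d^k)\le-2\xi\delta^2,\qquad f_j(x^{k+1})-f_j(x^k)\le-2\alpha_k\xi\delta^2 .$$

**(II)** If $\alpha_k=\alpha$ and $\alpha/r\le\alpha'\le1$, then $f_j(x^k+\alpha'd^k)\ge f_j(x^k)$ for some $j$.

Indeed, (I) shows that $d^k$ is the unique solution of $P(x^k)$, that $t^k=\tilde t^k<0$, and that $\alpha_k$ satisfies (7). By (II), all larger trial steps are rejected.

For $f_1$, Lemma 5(c) together with $y^kd_y^k\le0$, $z^k\ge1$ and $\mu\le1$ gives
$$Q_1(x^k,d^k)\le C_0\delta^2+\tfrac12\delta^2-\mu+\tfrac12\mu^2\le-2\delta^2 .$$
Also $f_1(x^{k+1})-f_1(x^k)\le\alpha_kQ_1(x^k,d^k)$, because $f_1$ is a convex quadratic. Since $\xi\le1$, (I) holds for $f_1$.

*The case $q\le4$.* Fix a smooth, even, convex function $\Psi$ such that $\Psi=0$ on $[-1,1]$, $\Psi''$ has compact support, and $\Psi(2/r-1)\ge8/r$. Put
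$$W(y)=\delta\ell\,\Psi(y/\ell).$$
Let $\alpha_k=\alpha$ and $\theta=\alpha'/\alpha\ge1/r$. At the trial point, $|y|=(2\theta-1)\ell$. By convexity and $\Psi(1)=0$,
$$\Psi(2\theta-1)\ge\frac{8(\theta-1)}{1-r}\ge8\theta .$$
So $W$ increases by at least $8\theta\delta\ell=4\alpha'\delta^2$. By convexity, Lemma 5(b) and (14), $G+\Theta$ decreases by at most $3.1\,\alpha'\delta^2$. Thus (II) holds with $j=2$.

Finally, $|W^{(\nu)}|\le C\delta\ell^{1-\nu}$ for $1\le\nu\le4$, and $\ell$ has the order $\delta^{(2q-1)/(q-1)}$. Hence (1) gives
$$[W]_q\le C\delta\ell^{1-q}\le C\delta^{2-2q}.\tag{15}$$

*The case $q>4$.* Put $W=0$ and $\Gamma=\alpha^3\delta^4/r^3$. The choices of $\alpha$ and $c_1$ give
$$\Gamma-\alpha^3\delta^4\ge(1-r^3)\delta^{2q}\ge2\xi\delta^2.\tag{16}$$
Add the two convex quartic objectives
$$f_3(x)=(y-\ell)^4-12\ell^2\delta y+\frac{12\ell^2\delta^2+\Gamma}\mu z,$$
$$f_4(x)=(y+\ell)^4+12\ell^2\delta y+\frac{12\ell^2\delta^2+\Gamma}\mu z .$$
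They are exchanged by $y\mapsto-y$, so it suffices to examine $f_3$. There are three kinds of step.

1. *$y^k=\ell$ and $d_y^k=-\delta$.* Here $Q_3=-\Gamma$ and
$$f_3(x^k+\alpha'd^k)-f_3(x^k)=\alpha'(\alpha'^3\delta^4-\Gamma).$$
By (16), this is at most $-2\alpha\xi\delta^2$ for $\alpha'=\alpha$. It is nonnegative for $\alpha'\ge\alpha/r$.

2. *$y^k=-\ell$ and $d_y^k=\delta$.* The linear terms contribute $-24\ell^2\delta^2-\Gamma$ to $Q_3$, and the quartic term contributes $-32\ell^3\delta+24\ell^2\delta^2$. So $Q_3\le-\Gamma$. The actual change is $-16\ell^4-\alpha(24\ell^2\delta^2+\Gamma)\le-\alpha\Gamma$.

3. *$d_y^k=0$.* Both $Q_3$ and the actual change equal $-12\ell^2\delta^2-\Gamma$.

Hence (I) holds for $f_3$ and $f_4$. Statement (II) holds with $j=3$ when $y^k=\ell$, and with $j=4$ when $y^k=-\ell$.

In either case, further objectives are taken to be copies of $f_2$. This changes neither the subproblem, nor the line search, nor $u$.

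*The assumptions.* (A1) holds with $\sigma=1$ because of $f_1$. By (1) with $h=\delta^2$, (12) and (15), both $[f_2]_q$ and $[f_2]_{\bar q}$ are at most $C\xi\delta^{2-2q}=Cc_1$. Here $C$ depends only on $q$ and $r$, and we fix $c_1$ so that $Cc_1\le1$. The seminorms of $f_1$ are at most $1$. For $q>4$, the quartic objectives have $[f_j]_4=24$ and $[f_j]_q=0$. So (A2) holds with $M=24$.

As $\delta\to0$, we have $\nabla S(x^0)=x^0+o(1)$ and $\|x^0\|^2=5+\ell^2$. Strong convexity then gives $S(x^0)-\min S\le\frac12\|\nabla S(x^0)\|^2\le3$, which is (A3).

*The merit function.* For $k<K$, compare $x^k$ with the origin. Clearly $f_1(x^k)-f_1(0)\ge1/2$. By Lemma 5(d) and (14), $f_2(x^k)-f_2(0)\ge\xi/10$. For $q>4$ and $j=3,4$,
$$f_j(x^k)-f_j(0)\ge\frac{12\ell^2}{2C_0+5}-12\ell^3\delta-\ell^4\ge c\,\ell^2\ge\xi .$$
The last inequality holds for small $\delta$, because $\ell^2$ has the order $\delta^{(4q-2)/3}$ and $(4q-2)/3<2q-2$.

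Thus $u(x^k)\ge\xi/10>\epsilon$ for all $k<K$. So $N(\epsilon)\ge K$, and (13) completes the proof. $\square$

**Note 3.** In these examples $\|d^k\|\ge\delta>\epsilon$ for all $k<K$. So the stopping test $\|d^k\|<\epsilon$ of [1] is not met during these iterations either. Since $g_j=0$, the lower bound also applies to the Newton iteration of [6].

**Note 4.** For $q\le4$, the Hessians in the examples are bounded independently of $\epsilon$, because $\xi\delta^{-2}$ and $\xi\delta/\ell$ are bounded. By Theorem 1, the proximal gradient method solves the same problems in $O(\epsilon^{-1})$ iterations. On the other hand, $\gamma(q)>1$ exactly when $q<(7+\sqrt{17})/4$. For $q=2$, the smoothness class of [1], Algorithm 1 needs of the order of $\epsilon^{-2}$ iterations. For $q=3$, its exponent $7/8$ may be compared with the exponent $1/2$ of the regularized method in [19].

## 6. Conclusion

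In this paper, the convergence theorem of [1] has been extended to problems in which only the sum of the smooth parts is strongly convex. Under (A1)–(A3) the method needs $O(\epsilon^{-\gamma(q)})$ iterations. This order is attained in ten variables, with two objectives for $q\le4$ and with four for $q>4$. The formula for the exponent changes at $q=4$ because a quartic term can force short steps however smooth the objectives are.

Three questions are not settled here. The first is the exponent for two or three objectives when $q>4$. The second is the exponent in fewer than ten variables. The third is whether a single fixed problem can come arbitrarily close to the exponent $\gamma(q)$, which Note 2 does not exclude.
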